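# Schema Frequencies Corrected for Hitchhiking: Fitness Guarantees for Canonical Genetic Algorithms on Tightly Linked Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper bounds how far from the optimum the canonical genetic algorithm (CGA) can remain. The algorithm uses proportional selection, one-point crossover with constant probability $p_c>0$, and mutation probability $\mu/l$, where $l$ is the string length and $\mu\ge0$ is constant. The objective $F$ takes values in $[0,l]$ and is tightly linked: a bit flip changes $F$, and a crossover changes the sum of $F$ over two strings, by at most a constant $\kappa$. The initial population is uniformly random, or arbitrary if $\mu>0$. For the fitness $\alpha l+F$ with constant $\alpha>0$, a sufficiently large polynomial population ensures, with overwhelming probability, that the harmonic mean of the average fitness over $\Theta(l)$ generations is at least $1/(1+p_c+\mu+\varepsilon)$ times the optimum. For the fitness $e^{\beta F/l}$, the time-averaged deficit of $F$ is at most $(p_c+\mu+\varepsilon)l/\beta$. Unless these bounds are vacuous, the constant $p_c+\mu$ cannot be lowered uniformly in $\kappa$. With exponential scaling and no mutation, a polynomial population also converges, with high probability, to an exact optimum in two cases: linear functions with polynomially related weights, and sums of fixed blocks, possibly deceptive, with unique optima and sufficiently long logarithmic spacers. The main tool is a corrected schema frequency, which obeys a schema theorem with static fitness that can be iterated over a run.

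*Index Terms*— Building blocks, genetic algorithms, hitchhiking, Markov chains, premature convergence, schema.

## I. INTRODUCTION

A genetic algorithm converges prematurely when its population stops improving at a suboptimal level. Leung, Gao, and Xu [1] studied this through the number of positions at which the population is not yet uniform. They showed that, without mutation, the CGA can reach exactly the strings of the minimum schema containing its population, and that it eventually becomes homogeneous. They also computed the probability of losing an allele in one generation. Since that probability does not involve $p_c$, they concluded that the crossover probability is irrelevant to premature convergence. The questions behind their analysis concern a whole run. Where does the CGA go, how large must the population be, and how do the answers depend on the parameters?

The traditional answer is the building block hypothesis [2], [3]: short, fit schemata spread and are assembled into good strings. Its support is the schema theorem, which covers a single generation [4]. The obstacle to iterating that theorem is that it involves the *observed* fitness of a schema. This depends on whatever else the schema's carriers contain, and it can be far from the schema's static contribution to the objective [5]. A good schema may therefore be driven out by a bad one that hitchhikes with good neighbors [6].

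Later work has dealt with this obstacle in several ways. Exact schema equations [7] and the infinite-population model [8] describe the dynamics but give no polynomial population size. Indeed, constant selection with recombination can produce cycles and chaos [9]. Population-sizing formulas such as [10] rest on modeling approximations. Rigorous positive results for crossover often use elitist algorithms [11], [12].

The closest rigorous results for proportional selection protect an *entire* good string from disruption. Cerf [13] identified the critical parameter $(f^*_0/\bar f_0)(1-p_c)(1-p_m)^l$ for the survival of the best fitness initially present. Level-based analysis [14], [15] gives polynomial runtimes on linear and separable functions, with progress supplied by mutation. The upper bounds in [15], which are for $p_c=0$, need either $p_m=O(1/l^2)$ or a scaling $c^{F}$ with exponentially large range. In the other direction, Oliveto and Witt [16] proved an exponential lower bound on OneMax for uniform crossover and $N\le l^{1/4-\varepsilon}$. To our knowledge, no approximation guarantee was known for the unmodified CGA with one-point crossover and a polynomial population on functions with overlapping or deceptive building blocks.

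In this paper we prove such a guarantee for all tightly linked functions. It holds for every constant $p_c>0$, with or without standard mutation, and for fitness functions whose largest and smallest values have a bounded ratio. It bounds the time-averaged relative fitness deficit by $p_c+lp_m+\varepsilon$. An example with growing block length shows that this constant is optimal. For two narrower classes, under exponential scaling, we prove that the mutation-free CGA converges to the optimum itself. Dynamic programming solves many tightly linked problems much faster, so the interest lies in what the CGA does.

The method weights each carrier of a schema by the quality of its flanking bits, discounted by their distance. Up to controlled errors, this weight cancels hitchhiking for each individual separately, so no independence between positions is needed. It is a form of reproductive value. Inverse-distance weights are familiar from approximate theories of interference between linked genes [17]–[20]. Turning the growth of a log-frequency into a performance bound is the multiplicative-weights argument, which Chastain *et al.* [21] applied to infinite populations under weak selection and linkage equilibrium.

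Section II fixes the model. Section III introduces the corrected frequencies and states the results. Section IV applies them to standard functions, and Section V concludes. The proofs are collected in the Appendix.

## II. THE CANONICAL GENETIC ALGORITHM AND ITS SAMPLING ERROR

We use the model of [1]. Individuals belong to $S=\{0,1\}^l$, the fitness $f$ is positive, and $\vec X(t)\in S^N$ is the population at generation $t$. For a distribution $P$ on $S$, we write $P(h)$ for the mean of a function $h$. Let $P_t$ be the empirical distribution of $\vec X(t)$, and let

$$Q_t(x)=\frac{f(x)P_t(x)}{P_t(f)} \tag{1}$$

be the mating distribution. *Gap* $c$, for $1\le c\le l-1$, lies between positions $c$ and $c+1$. Put $r=p_c/l$ and $p_m=\mu/l$, where $0<p_c\le1$ and $\mu\ge0$. A child is produced as follows.

Step 1) Draw two parents independently from $Q_t$.

Step 2) Choose at most one cut, each gap having probability $r$. The child takes the bits left of the cut from the first parent and the rest from the second. If there is no cut, it copies the first parent.

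Step 3) Flip each bit independently with probability $p_m$.

Denote the law of the child by $MQ_t$. The population $\vec X(t+1)$ consists of $N$ independent children. Suppose that $h$ is determined by $\vec X(t)$ and takes values in an interval of length $b$. Hoeffding's inequality [22] then gives

$$\Pr\{|P_{t+1}(h)-MQ_t(h)|>\eta b\mid \vec X(t)\}\le 2e^{-2N\eta^2}. \tag{2}$$

Except in Theorem 3.3 and Corollary 3.2, the fitness is obtained from an objective $F:S\to[0,l]$ by

$$f(x)=g(F(x)/l),$$

where $g$ is a fixed $C^2$ function on $[0,1]$ with $g>0$ and $g'>0$. Put $\gamma=g'/g$. The choice $g(u)=\alpha+u$ is the unscaled fitness $\alpha l+F$, and $g(u)=e^{\beta u}$ is exponential scaling. With $F^*=\max F$, we measure the deficit of generation $t$ by

$$\Gamma_t=\gamma\!\left(\frac{P_t(F)}{l}\right)\frac{F^*-P_t(F)}{l}. \tag{3}$$

In the unscaled case $\Gamma_t=f^*/P_t(f)-1$, where $f^*=\max f$. In the exponential case $\Gamma_t=\beta(F^*-P_t(F))/l$.

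Logarithms are natural. The letter $C$, and the $O(\cdot)$ terms in the proofs, denote constants that depend only on $g$, $p_c$, and $\mu$.

## III. CORRECTED SCHEMA FREQUENCIES AND THEIR MARKOV CHAIN ANALYSIS

We first say what tight linkage means. The definition needs no decomposition of $F$ into blocks.

*Definition 3.1:* Let $\kappa\ge1$ be an integer. The function $F$ is *$\kappa$-linked* if flipping one bit changes it by at most $\kappa$, and if
$$|F(x)+F(x')-F(z)-F(z')|\le\kappa$$
whenever $z,z'$ arise from $x,x'$ by exchanging all bits to the right of some gap.

For an interval $I$ of positions, let $x^I$ agree with $x$ on $I$ and vanish elsewhere. Put $F_I(x)=F(x^I)-F(0)$. If $F$ is $\kappa$-linked, then $F_I$ satisfies the same two inequalities. Moreover, for adjacent intervals $I$ and $J$,

$$|F_I|\le\min(\kappa|I|,\,l),\qquad |F_{I\cup J}-F_I-F_J|\le\kappa. \tag{4}$$

The second inequality follows by crossing $x^{I\cup J}$ with $0$. Define
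$$v_t(c)=\operatorname{Var}_{Q_t}F_{(0,c]}\quad(0\le c\le l),\qquad \bar v_t=\frac1l\sum_{c=1}^{l-1}v_t(c).$$
Call a run *accurate up to $T$* if $|P_{t+1}(h)-MQ_t(h)|\le1/l$ for all $t\le T$, for $h=F^2$ and for every $h=F_I$.

*Lemma 3.1:* If $F$ is $\kappa$-linked, $\kappa\le l\le T$, and the run is accurate up to $T$, then
$$\sum_{t=0}^{T}\big(v_t(l)+\bar v_t\big)\le C\kappa lT .$$

Now fix a window $W=(a,b]$ of $w=b-a$ positions and a pattern $y$ on $W$. A gap $c$ is *outer* if $c\le a$ or $c\ge b$. Its distance from $W$ is $d(c)=a-c+1$ or $d(c)=c-b+1$, respectively. Given that the cut is not inside $W$, each outer gap is the cut with probability
$$r'=\frac{r}{1-r(w-1)}.$$
Let $I_0=(0,l]$. Obtain $I_{n+1}$ from $I_n$ by drawing an independent cut from this conditional law and keeping the part that contains $W$. Thus $I_n$ is the stretch of an individual that is still attached to $W$ after $n$ generations.

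For an interval $I\supsetneq W$, let $L$ and $R$ be its parts to the left and right of $W$, and put
$$\nu(I)=\sum_{n\ge0}\Pr\{I_n=I\},\qquad G_I=F_L+F_R,\qquad \|I\|=|L|+|R|.$$
Sums over $I$ run over these intervals. We also set $G_W=0$.

*Definition 3.2:* Let $s_t=\gamma(Q_t(F)/l)/l$ and $\psi_t^I(x)=s_t\big(G_I(x)-Q_t(G_I)\big)$. Let
$$K=\frac{\max|(\log g)''|}{\min\gamma^2},\qquad \zeta=\min\Big\{1,\frac{\mu}{2\kappa\max\gamma}\Big\}.$$
Put

$$U_t(x)=\sum_I\nu(I)\big[s_tG_I(x)-K\psi_t^I(x)^2\big],\qquad H_t(x)=\zeta^{\operatorname{dist}(x_W,y)}e^{U_t(x)}, \tag{5}$$

where dist is Hamming distance and $0^0=1$. We call $P_t(H_t)$ the *corrected frequency* of the schema $y$.

*Remark 3.1:* For linear $F$, exponential scaling, and no mutation, $H_t$ is the indicator of the schema times a product over the other bits. A bit at distance $d$ contributes its fitness factor raised to the power $1/(r'd)$. This exponent is the expected time for which the bit stays attached to $W$. The corrected frequency is thus a statistic of both genotype and fitness, of the kind asked for at the end of [1].

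The *static advantage* of $y$ is
$$\xi_t=s_t\big(F_W(y)-Q_t(F_W)\big).$$
It does not involve the flanks of the carriers of $y$. The error terms are
$$V_t=\sum_{c\text{ outer}}\frac{v_t(c)}{d(c)}+\big(v_t(a)+v_t(b)+v_t(l)+\kappa^2\big)\log l,\qquad e_t=\frac{\kappa^2\log l}{l}+\frac{\kappa(V_t+V_{t+1})}{l^2}.$$

*Lemma 3.2 (Static schema theorem):* Let $l$ be large, let $F$ be $\kappa$-linked with $\kappa\le l^{1/5}$, and let $w\le\sqrt l$.

a) $|U_t|\le C\kappa\log l$.

b) For every population,
$$MQ_t(H_t)\ge P_t(H_t)\exp\Big(\xi_t-(p_c+\mu)\frac wl-Ce_t\Big). \tag{6}$$

c) If the run is accurate up to $t$, then $|U_{t+1}(x)-U_t(x)|\le Ce_t$ for all $x$.

Averaged over windows and time, $e_t$ is $O(\kappa^2\log l/l)$. Both $\xi_t$ and the disruption term scale with $w/l$. For windows of length a large multiple of $\kappa^2\log l$, the error is therefore negligible. For fixed $\kappa$, such windows are still short enough for a polynomial population to represent all their patterns. This leads to the main result.

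*Theorem 3.1:* Fix $g$, $p_c\in(0,1]$, $\mu\ge0$, and $\varepsilon>0$. There are integers $\tau$, $C_0$, and $l_0$ with the following property. Let $l\ge l_0$, let $F$ be $\kappa$-linked with $\kappa\le l^{1/5}$, and let
$$N\ge l^{C_0\kappa^4},\qquad T=\tau\kappa l .$$
Let $\vec X(0)$ be uniformly random if $\mu=0$, and arbitrary if $\mu>0$. Then, with probability at least $1-e^{-l}$,

$$\frac1T\sum_{t=0}^{T-1}\Gamma_t\le p_c+\mu+\varepsilon . \tag{7}$$

*Corollary 3.1:* Assume the hypotheses of Theorem 3.1.

a) For the fitness $\alpha l+F$, with probability at least $1-e^{-l}$, the harmonic mean of $P_0(f),\dots,P_{T-1}(f)$ is at least $f^*/(1+p_c+\mu+\varepsilon)$.

b) For the fitness $e^{\beta F/l}$, with the same probability, the mean of $P_0(F),\dots,P_{T-1}(F)$ is at least $F^*-(p_c+\mu+\varepsilon)l/\beta$.

c) If $\mu>0$, then (7) holds with that probability for any given $T$ consecutive generations. The stationary mean of $\Gamma_t$ is at most $p_c+\mu+\varepsilon+Ce^{-l}$.

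*Remark 3.2:* For fixed $\kappa$, part b) makes the CGA a polynomial-time additive approximation scheme. One only has to choose a large constant $\beta$. When $\mu>0$, the guarantee applies even to a homogeneous initial population at a deceptive optimum. When $\mu=0$, Theorem 3.1 concerns the first $T$ generations, and hence the best string found. It does not describe the final homogeneous population.

The next theorem shows that (7) is the true worst case. If $\log g$ is concave, then $\Gamma_t\le\gamma(0)$ holds trivially, so only smaller values are of interest.

*Theorem 3.2:* Let $\log g$ be concave and let $0<\theta<\min\{p_c+\mu,\gamma(0)\}$. For every large integer $k$ and $l=k^5$, there is a $k$-linked $F$ with the following property. For every $N\ge l^{9k^4}$ and a uniformly random $\vec X(0)$, with probability at least $1-e^{-l}$,
$$\Gamma_t\ge\theta-C/l\qquad\text{for all }t\le l^2 .$$

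*Remark 3.3:* Thus no constant below $\min\{p_c+\mu,\gamma(0)\}$ can replace $p_c+\mu$ in Theorem 3.1, however large $N$ is. The example has $\kappa=l^{1/5}$, and we do not determine the best constant for each fixed $\kappa$. The one-generation formula of [1] is correct, but its independence of $p_c$ does not extend to the quality of a run.

We now turn to the limit of the mutation-free CGA. Let $B_1,\dots,B_m$ be disjoint intervals, numbered from left to right, each with at most $\delta+1$ positions. Suppose that the number $d_{ij}$ of gaps between $B_i$ and $B_j$ is at least $\Delta|i-j|$, where $\Delta\ge1$. Let

$$f(x)=\exp\Big(-\sum_{i=1}^mD_i(x)\Big). \tag{8}$$

Here $D_i$ depends only on the bits in $B_i$ and vanishes on one pattern $y_i$. On all other patterns it takes arbitrary values in $[\sigma,\bar\sigma]$, where $0<\sigma\le\bar\sigma\le1$. Put $\Lambda=\bar\sigma(1+\log m)/\Delta$.

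*Theorem 3.3:* Let $p_m=0$, let $f$ be given by (8), and assume

$$\delta\,(8r+256\Lambda)\le\sigma . \tag{9}$$

Suppose that every $y_i$ has frequency at least $\varphi>0$ in $\vec X(0)$. For $0<\varepsilon<1$, put
$$Z=1+\frac{4\Lambda}{r}+\log\frac1\varphi,\qquad T=\Big\lceil\frac{128Z^2}{\sigma}\log\frac{2NmZ}{\varepsilon}\Big\rceil .$$
If $N\ge2e^{4Z+2}T^2\log(4mT/\varepsilon)$, then with probability at least $1-\varepsilon$, every individual of every generation $t\ge T$ is a global optimum.

For single-bit blocks, (9) is automatic. In that case the proof also gives a bound that holds for every population size.

*Corollary 3.2:* Let $p_m=0$ and $f(x)=\exp\big(-\sum_i\sigma_i(1-x_i)\big)$, with arbitrary $\sigma_i\ge0$. For every $N$ and every initial population, the probability that allele 1 is eventually fixed at position $j$ is at least $P_0(h_j)$, where
$$h_j(x)=x_j\exp\Big(-\sum_{i\ne j}\frac{\sigma_i(1-x_i)}{r|i-j|}\Big).$$

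## IV. EXAMPLES

The following examples are consequences of the theorems, for large $l$. No simulations are used.

*Overlapping interactions.* Let $F=\sum_i\phi_i(x_i,\dots,x_{i+k-1})$, with arbitrary $\phi_i$ taking values in $[0,1]$. This class includes adjacent NK landscapes with open ends and one-dimensional spin glasses. Such an $F$ is $2k$-linked. Take $p_c=0.85$, as in the experiments of [1], together with $p_m=1/l$ and $\beta=40$. For fixed $k$, a sufficiently large polynomial population then has time-averaged objective at least $F^*-0.05\,l$, from any starting population.

*Concatenated traps.* Let $F$ be a sum over contiguous $k$-bit blocks. Suppose that each block has value $k$ at its optimum and values in $[0,k-1]$ elsewhere. Then $F$ is $2k$-linked. By Corollary 3.1b), the time-averaged fraction of unsolved blocks is at most $k(p_c+\mu+\varepsilon)/\beta$, however deceptive the blocks are.

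*The role of crossover.* Let $F$ be OneMax, $f=0.1\,l+F$, and $p_m=0$. With $p_c=0$, no new string is ever created. A random population of subexponential size then stays below $l/2+o(l)$ with high probability. With $p_c=0.1$, Corollary 3.1a) shows that a polynomial population reaches an average of $0.89\,l$.

*Exact convergence for linear functions.* Let $F=\sum_ia_ix_i$ with $l^{-O(1)}\le a_i\le1$, and let $f=e^{\beta F/l}$. Here $\delta=0$, $\Delta=1$, and $4\Lambda/r\le4\beta(1+\log l)/p_c$. By Theorem 3.3, a random population of size $l^{16\beta/p_c+O(1)}$ converges to the optimum with high probability. If the weights are bounded below, this takes $O(l\log^3l)$ generations. The theorem also applies when some alleles are missing initially, since those positions can be treated as neutral. Provided that each favorable allele present has inverse polynomial frequency, a polynomial population finds the best string of its minimum schema.

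*Exact convergence for spaced blocks.* Fix a $k$-bit function $\phi$ with a unique maximum, for example a trap. Place $m$ copies periodically, separated by $A\log l$ neutral bits, and let $f=\exp(\beta\sum_i\phi_i/m)$. For a large constant $A$, condition (9) holds and $Z=O(\log l)$ for a random start. A polynomial population therefore converges to an optimum with high probability.

## V. CONCLUSION

Weighting the carriers of a schema by their flanks turns the schema theorem into an inequality with static fitness that can be iterated. On tightly linked functions, this shows that a polynomial population brings the time-averaged deficit of the CGA down to $p_c+lp_m+\varepsilon$. The constant is optimal over the family of all linkage widths considered. Under exponential scaling, the same idea proves exact convergence without mutation for linear functions and well-separated blocks.

Two questions remain open.

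1) Does the mutation-free CGA with a polynomial population converge to the exact optimum of contiguous deceptive blocks, under a sufficiently strong constant scaling? Our proof needs logarithmic spacers.

2) What is the smallest sufficient population size? Our exponents are large and grow as $p_c$ decreases, and we have no matching lower bound.

## APPENDIX

### 1) Proof of Lemma 3.1

The fitness lies between two positive constants, so variances under $P_t$ and $Q_t$ agree within a constant factor. We have $Q_t(h)-P_t(h)=\operatorname{Cov}_{P_t}(f,h)/P_t(f)$. The upper and lower bounds on $g'$ therefore give

$$|Q_t(h)-P_t(h)|\le\frac Cl\big(\operatorname{Var}_{Q_t}h+v_t(l)\big),\qquad Q_t(F)-P_t(F)\ge\frac{v_t(l)}{Cl}. \tag{10}$$

The two complementary children of a cut have the same law. Hence crossover changes the mean of $F_I$ by at most $\kappa/2$. Mutation changes it by at most $\mu\kappa$. On an accurate run, therefore,

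$$|P_{t+1}(F_I)-Q_t(F_I)|\le C\kappa . \tag{11}$$

Sum the second inequality of (10) over $0\le t\le T+1$. Using (11) and $0\le F\le l$, we obtain
$$\sum_{t=0}^{T+1}v_t(l)\le Cl\,(l+C\kappa T)\le C\kappa lT .$$

Given a cut at $c$, the value of $F$ at the child is $F(0)+F_{(0,c]}(x)+F_{(c,l]}(x')$, up to an error of $L^2$ norm at most $C\kappa$. The parents $x,x'$ are independent, so the conditional variance is at least $v_t(c)/2-C\kappa^2$. Thus
$$\operatorname{Var}_{MQ_t}F\ge p_c\bar v_t/2-C\kappa^2.$$
By accuracy, $\bar v_t\le C(v_{t+1}(l)+\kappa^2)$. Summing over $t\le T$ proves the lemma. ∎

### 2) Proof of Lemma 3.2

We begin with some sums over $\nu$. Suppose that $0\le e\le a$, $0\le d\le l-b$, and $e+d\ge1$. The interval $I_n$ has $|L|\ge e$ and $|R|\ge d$ with probability $(1-r'(e+d))^n$. Hence

$$\nu\{|L|\ge e,\ |R|\ge d\}=\frac1{r'(e+d)},\qquad\text{and so}\qquad\sum_I\nu(I)\|I\|\le Cl\log l . \tag{12}$$

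Let $c$ be an outer gap to the right of $W$; the left side is symmetric. Put $e=d(c)-1$. The intervals that end at $c$ are those with $|R|=e$. Taking differences in (12) gives
$$\sum_{|R|=e}\nu(I)|R|\le\frac1{r'd(c)},\qquad \sum_{|R|=e}\nu(I)|L|\le\sum_{d\ge1}\frac1{r'(e+d)(e+d+1)}=\frac1{r'd(c)} .$$
The intervals that are split by $c$ have total weight $\nu\{|R|\ge d(c)\}=1/(r'd(c))$.

By (4), $\operatorname{Var}_{Q_t}F_{(i,j]}\le3(v_t(i)+v_t(j)+\kappa^2)$. Let $I'$ be the random successor of $I$ in the chain $(I_n)$. Then $J=I\setminus I'$ is nonempty with probability $r'\|I\|$, and in that case it is an interval between the cut and an end of $I$. Combining these facts, we get

$$\frac1l\sum_I\nu(I)\|I\|\big(\operatorname{Var}_{Q_t}G_I+v_t(l)\big)\le CV_t,\qquad\sum_I\nu(I)\,E\big[\operatorname{Var}_{Q_t}F_J\big]\le CV_t . \tag{13}$$

a) By (4), $|G_I|\le\kappa\|I\|$ and $|\psi_t^I|\le C\min(1,\kappa\|I\|/l)$. The claim follows from (12).

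b) Drop the index $t$, and put $\chi(u)=u-Ku^2$. Up to an additive constant, $U=\sum_I\nu(I)\chi(\psi^I)$.

Condition on there being no cut inside $W$. Call the parent that supplies $W$ the *carrier* $x$, and the other parent the *partner* $x'$. They are independent, have law $Q$, and are independent of the cut. Let $z$ be the child. Since $U$ does not depend on the bits in $W$, Jensen's inequality gives

$$MQ(H)\ge\big(1-r(w-1)\big)\sum_xQ(x)\,E\big[\zeta^{\operatorname{dist}(z_W,y)}\mid x\big]\,e^{E[U(z)\mid x]} . \tag{14}$$

We bound the three factors in the sum separately.

*Flanks.* Let $I'$ be the part of $I$ inherited from the carrier, and let $J=I\setminus I'$. By (4),
$$\psi^I(z)=\psi^{I'}(x)+s\big(F_J(x')-Q(F_J)\big)+\text{error}.$$
The error is at most $C\kappa/l$ times the sum of $\mathbf 1\{J\ne\emptyset\}$ and the number of mutations in $I\setminus W$. Its mean absolute value is therefore at most $C\kappa\|I\|/l^2$. Given the cut, the middle term has mean zero over $x'$. All the terms are bounded and $\chi$ is quadratic, so
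$$E[\chi(\psi^I(z))\mid x]\ge E\big[\chi(\psi^{I'}(x))\big]-Ks^2E\big[\operatorname{Var}_QF_J\big]-C\kappa\|I\|/l^2 .$$
By the definition of $\nu$,
$$\sum_I\nu(I)E\big[\chi(\psi^{I'}(x))\big]=\sum_I\nu(I)\chi(\psi^I(x))-\chi(\psi^{I_0}(x)).$$
With (12) and (13), this gives

$$E[U(z)\mid x]\ge U(x)-\chi(\psi^{I_0}(x))-Ce_t . \tag{15}$$

*Selection.* By Taylor's formula and $P(F)\le Q(F)$,
$$P(f)\le g(Q(F)/l)+Cv(l)/l^2.$$
With $u=s(F(x)-Q(F))$, Taylor's formula also gives
$$\log f(x)-\log g(Q(F)/l)\ge u-Ku^2/2.$$
By (4), $u=\psi^{I_0}(x)+u'$, where $u'=s(F_W(x)-Q(F_W))+O(\kappa/l)$. Since $w\le\sqrt l$, we have $u'^2\le C\kappa^2/l$. Using $u^2\le2(\psi^{I_0})^2+2u'^2$, we obtain

$$Q(x)\ge P(x)\exp\big(\chi(\psi^{I_0}(x))+s(F_W(x)-Q(F_W))-Ce_t\big). \tag{16}$$

*Mutation inside $W$.* Let $\mu>0$. A bit of $x$ that agrees with $y$ contributes a factor at least $1-p_m$ to $E[\zeta^{\operatorname{dist}(z_W,y)}\mid x]$. A bit that disagrees contributes
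$$(1-p_m)\zeta+p_m\ge\zeta(1-p_m)\big(1+2\kappa\max\gamma/l\big)\ge\zeta(1-p_m)e^{s\kappa}.$$
Since $F_W(y)-F_W(x)\le\kappa\operatorname{dist}(x_W,y)$, it follows that

$$E\big[\zeta^{\operatorname{dist}(z_W,y)}\mid x\big]\ge\zeta^{\operatorname{dist}(x_W,y)}(1-p_m)^we^{s(F_W(y)-F_W(x))} . \tag{17}$$

For $\mu=0$, (17) is immediate.

Insert (15)–(17) into (14). The terms $\chi(\psi^{I_0}(x))$ and $sF_W(x)$ cancel. Finally,
$$(1-r(w-1))(1-p_m)^w\ge e^{-(p_c+\mu)w/l-C/l},$$
which proves (6).

c) By (10) and (11), for $h=F$ or $h=G_I$,
$$|Q_{t+1}(h)-Q_t(h)|\le C\kappa+\frac Cl\big(\operatorname{Var}_{Q_{t+1}}h+v_{t+1}(l)\big).$$
Also $|s_{t+1}-s_t|\le C|Q_{t+1}(F)-Q_t(F)|/l^2$. By the bounds in a), the bracket in (5) changes between times $t$ and $t+1$ by at most
$$C\kappa\|I\|\Big(|s_{t+1}-s_t|+\frac{|Q_{t+1}(G_I)-Q_t(G_I)|}{l^2}\Big)\le C\kappa\|I\|\Big(\frac{\kappa}{l^2}+\frac{\operatorname{Var}_{Q_{t+1}}G_I+v_{t+1}(l)}{l^3}\Big).$$
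Summing against $\nu$ with (12) and (13) proves c). ∎

### 3) Proof of Theorem 3.1

Let $C_w$ and $\tau$ be large integers, to be chosen last. The constants $C$ do not depend on them. Put
$$w=\lceil C_w\kappa^2\log l\rceil,\qquad\Theta=wT/l=\tau\kappa w .$$
For large $l$ we have $w\le\sqrt l$. Fix an optimum $x^*$. For each of the $l-w+1$ windows $W$, take $y=x^*_W$. We write $\langle\cdot\rangle$ for the average over these windows.

*Sampling.* Let $\eta=l^{-C_1\kappa^4}$, where $C_1$ is large in terms of $C_w$ and $\tau$. Choose $C_0=2C_1+2$, so that $N\eta^2\ge l^2$. By (2), Lemma 3.2a), and a union bound, the following hold together with probability at least $1-e^{-l}$.

- The run is accurate up to $T$.
- For all windows and all $t<T$, $|P_{t+1}(H_t)-MQ_t(H_t)|\le\eta e^{Cw}$.
- If $\mu=0$, each pattern $x^*_W$ has initial frequency at least $2^{-w-1}$.

The rest of the argument is deterministic on this event.

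*Average error.* For each gap $c$, the sum of $1/d(c)$ over the windows for which $c$ is outer is $O(\log l)$. Hence
$$\langle V_t\rangle\le C(\bar v_t+v_t(l)+\kappa^2)\log l.$$
Lemma 3.1 then gives

$$\Big\langle\sum_{t<T}e_t\Big\rangle\le C\kappa^2\,\frac Tl\log l\le\frac{C\,\Theta}{C_w}. \tag{18}$$

*One window.* Put $\Phi_t=\log P_t(H_t)$. By Lemma 3.2a), $\Phi_t\le Cw$. We also have $\Phi_0\ge-C\kappa w$. For $\mu>0$ this follows from $\zeta\ge e^{-C\kappa}$, and for $\mu=0$ from the initial frequencies. Note also that $|\xi_t|\le C\kappa w/l$.

Suppose first that $\sum_{t<T}e_t\le\kappa\Theta$. We claim that for all $t<T$,

$$\Phi_{t+1}\ge\Phi_t+\xi_t-(p_c+\mu)\frac wl-Ce_t-\frac1T . \tag{19}$$

If (19) holds at all earlier times, then summing it and applying (6) gives $MQ_t(H_t)\ge e^{-C\kappa\Theta}$. Since $\kappa\Theta\le2\tau C_w\kappa^4\log l$, a large $C_1$ makes the sampling error at most $MQ_t(H_t)/(2T)$. Parts b) and c) of Lemma 3.2 now give (19) at time $t$. This proves the claim, and summation yields

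$$\sum_{t<T}\xi_t\le(p_c+\mu)\Theta+C\kappa w+C\sum_{t<T}e_t . \tag{20}$$

If instead $\sum_{t<T}e_t>\kappa\Theta$, then (20) holds trivially, because $\sum_{t<T}\xi_t\le C\kappa\Theta$. Averaging (20) over all windows and using (18), we get

$$\frac1\Theta\sum_{t<T}\langle\xi_t\rangle\le p_c+\mu+\frac C\tau+\frac C{C_w}. \tag{21}$$

*Assembling the windows.* The windows whose left ends lie in one residue class modulo $w$ tile the string, apart from two end pieces shorter than $w$. Applying (4) to each of the $w$ classes gives
$$\sum_WF_W(x)=w\big(F(x)-F(0)\big)+O\big(\kappa(l+w^2)\big).$$
Therefore
$$\frac lw\langle\xi_t\rangle=\gamma\Big(\frac{Q_t(F)}l\Big)\frac{F^*-Q_t(F)}l+O\Big(\frac\kappa w+\frac{\kappa w}l\Big).$$
Here $\kappa/w\le1/C_w$ and $\kappa w/l\to0$. By (10) and Lemma 3.1, replacing $Q_t(F)$ by $P_t(F)$ changes the time average of the main term by $O(\kappa/l)$. Thus (21) gives
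$$\frac1T\sum_{t<T}\Gamma_t\le p_c+\mu+\frac C\tau+\frac C{C_w}+o(1).$$
Choosing $\tau$ and $C_w$, and then $l_0$, sufficiently large proves (7). ∎

### 4) Proof of Corollary 3.1

Parts a) and b) are (7) with the two expressions for $\Gamma_t$ given after (3). For c), apply the theorem at the first generation of the stretch, using the Markov property. Starting from the stationary distribution and using $0\le\Gamma_t\le C$ gives the last statement. ∎

### 5) Proof of Theorem 3.2

Divide the string into $m=k^4$ blocks of length $k$, and call a block *full* if all its bits are 1. Let $F$ be $k\theta/\gamma(0)$ times the number of full blocks. Then $F$ is $k$-linked and $F^*=l\theta/\gamma(0)$. By concavity of $\log g$,

$$\frac{f(x)}{P_t(f)}\le\frac{g(F(x)/l)}{g(0)}\le\prod_{i=1}^m\Big(1+(e^{\theta/m}-1)\mathbf 1\{\text{block }i\text{ is full}\}\Big). \tag{22}$$

For a set $A$ of positions, let $[A]$ be the event that all bits in $A$ are 1. Put $j=\lceil6\log_2l\rceil+1$ and $k_0=4j\log l$. Let $m_i(A)$ be the number of positions of block $i$ that are not in $A$. Call block $i$ *covered* by $A$ if $m_i(A)<k_0$, and let $n(A)$ count the covered blocks. Define
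$$\phi(A)=l^{-6}\prod_{i=1}^m\exp\Big(-\frac{\max(k_0-m_i(A),0)}{j}\Big).$$
Each factor of the product lies in $[l^{-4},1]$. We shall prove by induction that

$$P_t[A]\le\phi(A)\qquad\text{for all }|A|\ge j\text{ and }t\le l^2 . \tag{23}$$

Taking $A$ to be a block then gives $P_t(F)/l\le l^{-10}$, which proves the theorem.

Put $\eta=l^{-4m-12}$, so that $\eta\le l^{-6}\phi(A)$ and $N\eta^2\ge l^2$. Consider all events $[A]$ and all Walsh functions $\prod_{i\in A}(2x_i-1)$. By Hoeffding's inequality, with probability at least $1-e^{-l}$, all of them are sampled with error at most $\eta$ in generations $0,\dots,l^2$. We work on this event. Then (23) holds at $t=0$, because $2^{-|A|}\le\phi(A)/2$ whenever $|A|\ge j$.

Assume (23) up to time $t<l^2$. Mutating the parents before crossover gives the same law for the child. Let $\tilde Q$ be the law of a mutated parent drawn from $Q_t$. All $o(\cdot)$ terms below are uniform in $A$ and $t$.

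*Sets with $n(A)=0$.* At each time up to $t$, the fraction of individuals with a full block is at most $l^{-9}$. Selection therefore changes the distribution by at most $Cl^{-9}$ in total variation. Mutation and crossover do not increase the largest absolute mean of a nonconstant Walsh function. For crossover, this is because each such mean becomes an average of products of means, with at least one nonconstant factor.

Hence all these means are at most $Cl^{-7}$ under both $\tilde Q$ and $P_{t+1}$. Expanding $[A]$ in Walsh functions shows that both measures give $[A]$ probability at most $2^{-j}+Cl^{-7}\le l^{-6}$. This settles the case $n(A)=0$.

*Selection.* Let $|A|\ge j$. Adding a whole block to $A$ multiplies $\phi(A)$ by $l^{-4}$ if the block was not covered, and by at most 1 otherwise. Expanding (22) gives
$$Q_t[A]\le\phi(A)\exp\big(\theta n(A)/m+Cl^{-4}\big).$$

*Mutation.* Let $n=n(A)\ge1$, so that $|A|\ge n(k-k_0)$. We have
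$$\tilde Q[A]=\sum_{A'\subseteq A}(1-2p_m)^{|A'|}p_m^{|A\setminus A'|}Q_t[A'].$$
The terms with $|A'|<j$ total at most $2^{|A|}p_m^{|A|/2}\le l^{-2}\phi(A)$. Deleting a position from $A$ multiplies $\phi$ by at most $e^{1/j}$ if the position lies in a covered block, and leaves $\phi$ unchanged otherwise. It does not increase $n(A)$. The remaining terms therefore total at most
$$\phi(A)\,e^{\theta n/m+Cl^{-4}}\big(1-2p_m+p_me^{1/j}\big)^{n(k-k_0)}.$$
Hence

$$\tilde Q[A]\le\phi(A)\exp\big((\theta-\mu+o(1))\,n/m\big). \tag{24}$$

Together with the case $n(A)=0$, this shows that $\tilde Q[A]\le C\phi(A)$ for all $|A|\ge j$.

*Crossover.* Again let $n=n(A)\ge1$. A cut that splits $A$ into $A_1$ and $A_2$ contributes $\tilde Q[A_1]\tilde Q[A_2]$. There are three cases.

i) Both parts have at least $j$ elements. At most one block is split, so the contribution is at most $C\phi(A_1)\phi(A_2)\le Cl^{-2}\phi(A)$. This case includes every cut in a covered block farther than $k_0+j$ from both its ends. It thus has probability at least $(p_c-o(1))n/m$.

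ii) One part has fewer than $j$ elements, none of them in a covered block. The other part then has the same $\phi$ and $n$ as $A$, so the contribution is bounded by the right side of (24). The same bound holds when there is no cut.

iii) One part has fewer than $j$ elements, some of them in a covered block. The cut is then within $k_0+j$ of the outer end of the first or last covered block. This has probability $O(\log^2l/l)=o(1/m)$. The larger part has $\phi$ at most $e\,\phi(A)$, so the contribution is at most $C\phi(A)$.

Altogether,
$$MQ_t[A]\le\phi(A)\Big[\exp\big((\theta-\mu-p_c+o(1))\,n/m\big)+o(1/m)\Big].$$
Since $\theta<p_c+\mu$, this is at most $(1-l^{-6})\phi(A)$ for large $l$. Adding the sampling error gives (23) at time $t+1$. ∎

### 6) Proof of Theorem 3.3

Let $w_i(x)$ be the indicator that block $i$ of $x$ differs from $y_i$. Put $\omega_i=Q_t(w_i)$ and $D=\sum_iD_i$. Let $\rho_j\le r\delta$ be the probability of a cut inside $B_j$, and put $r_j=r/(1-\rho_j)$. By (9), $\rho_j\le\sigma/8$ and $d_{ij}\ge2\delta$. For $i\ne j$ define
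$$\epsilon_{ij}=\frac{\delta\bar\sigma}{d_{ij}-\delta},\qquad u_{ij}=\frac{D_i+\epsilon_{ij}w_i}{r_jd_{ij}},\qquad h_j=(1-w_j)\exp\Big(-\sum_{i\ne j}u_{ij}\Big).$$
Then $0\le h_j\le1$, and

$$u_{ij}\le\frac{2\bar\sigma w_i}{rd_{ij}},\qquad\sum_{i\ne j}\frac{2\bar\sigma}{rd_{ij}}\le\frac{4\Lambda}r . \tag{25}$$

Put $K_{ij}=8\delta\bar\sigma/d_{ij}$ for $i\neq j$, and $K_{jj}=0$. This matrix is symmetric, and by (9) its row sums are at most $16\delta\Lambda\le\sigma/16$.

*One generation.* Condition on there being no cut inside $B_j$. Let the carrier $x$ of $B_j$ satisfy $w_j(x)=0$, and let $z$ be the child. Block $i$ of $z$ comes from the partner with probability $r_jd_{ij}$. It is a hybrid with probability at most $r_j\delta$, and a hybrid is wrong only if one of the parents is wrong there. Since $r_j\delta\max u_{ij}\le\delta(\bar\sigma+\epsilon_{ij})/d_{ij}=\epsilon_{ij}$, we have
$$E[u_{ij}(z)\mid x]-u_{ij}(x)\le r_jd_{ij}\big(Q_t(u_{ij})-u_{ij}(x)\big)+\epsilon_{ij}\big(w_i(x)+\omega_i\big).$$
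The right side equals $Q_t(D_i)-D_i(x)+2\epsilon_{ij}\omega_i$. Moreover, $1/P_t(f)=Q_t(e^D)\ge e^{Q_t(D)}$, so
$$Q_t(x)\ge P_t(x)e^{Q_t(D)-D(x)}.$$
We apply Jensen's inequality to $h_j(z)$ and use $D_j(x)=0$. For a cut inside $B_j$, we use instead that $h_j(z)\ge h_j(x)h_j(x')$. This yields

$$MQ_t(h_j)\ge(1-\rho_j)P_t(h_j)\exp\Big(Q_t(D_j)-2\sum_{i\ne j}\epsilon_{ij}\omega_i\Big)+\rho_jQ_t(h_j)^2 . \tag{26}$$

By (25) and $P_t(h_j)\le1$,
$$Q_t(h_j)^2\ge P_t(h_j)\Big(1-2\omega_j-\sum_{i\ne j}\frac{4\bar\sigma\omega_i}{rd_{ij}}\Big).$$
Also $Q_t(D_j)\ge\sigma\omega_j$ and $\epsilon_{ij}\le2\delta\bar\sigma/d_{ij}$. Using $e^u\ge1+u$ in (26), we obtain
$$MQ_t(h_j)\ge P_t(h_j)\Big(1+\frac\sigma2\omega_j-\sum_iK_{ij}\omega_i\Big).$$
Write $Y_j(t)=-\log P_t(h_j)$ and $Y_j^+(t)=-\log MQ_t(h_j)$. Then

$$Y_j^+(t)\le Y_j(t)-\frac\sigma4\omega_j+2\sum_iK_{ij}\omega_i . \tag{27}$$

*No block is lost.* Let $E_t$ be the event that, in the first $t$ transitions, every $h_j$ is sampled with error at most $e^{-2Z-1}/(2T)$. By (2) and the assumption on $N$, $\Pr(E_T)\ge1-\varepsilon/2$. We claim that $Y_j(t)\le2Z$ on $E_t$, for all $j$ and all $t\le T$.

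By (25), $Y_j(0)\le Z-1$. Suppose that the claim holds before time $t$. At those earlier times, (27) gives $Y_j^+\le2Z+1$, so each sampling step increases $Y_j$ by at most $1/T$. Let $A_j$ be the sum of $\omega_j$ over the generations before $t$. Summing (27) gives
$$0\le Y_j(t)\le Z-\frac\sigma4A_j+\frac\sigma8\max_iA_i .$$
Choosing $j$ to maximize $A_j$ shows that $\frac\sigma8\max_iA_i\le Z$. Hence $Y_j(t)\le2Z$ for every $j$, as claimed.

*Convergence.* Let $Y=\sum_jY_j$, $Y^+=\sum_jY_j^+$, and $\Omega=\sum_j\omega_j$. Summing (27) over $j$ gives
$$Y^+\le Y-\sigma\Omega/8.$$
A child is wrong in block $i$ with probability at most $2\omega_i$. By (25), it follows that $\sum_j(1-MQ_t(h_j))\le2Z\Omega$. On $E_t$ we have $Y_j^+\le2Z+1$. The inequality $u\le(1+u)(1-e^{-u})$ therefore gives $Y^+\le8Z^2\Omega$. Consequently, on $E_t$,
$$Y^+(t)\le\frac{Y(t)}{1+\vartheta},\qquad\vartheta=\frac{\sigma}{64Z^2}.$$

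Given $\vec X(t)$, the variable $u=P_{t+1}(h_j)$ has mean $u_0=MQ_t(h_j)$ and variance at most $(1-u_0)/N\le Y_j^+(t)/N$. On $E_t$ we have $u_0\ge e^{-2Z-1}$. Whenever also $u\ge e^{-2Z-1}$, Taylor's formula gives
$$-\log u\le-\log u_0-\frac{u-u_0}{u_0}+e^{4Z+2}(u-u_0)^2 .$$
For smaller $u$, the right side is still nonnegative. The assumption on $N$ implies $e^{4Z+2}/N\le\vartheta/3$. Thus
$$E\big[Y(t+1)\mathbf 1_{E_{t+1}}\big]\le\frac{1+\vartheta/3}{1+\vartheta}\,E\big[Y(t)\mathbf 1_{E_t}\big]\le e^{-\vartheta/2}E\big[Y(t)\mathbf 1_{E_t}\big].$$

If some individual of $\vec X(T)$ is not optimal, then $Y(T)\ge1/N$. By Markov's inequality, this happens together with $E_T$ with probability at most $NmZe^{-\vartheta T/2}\le\varepsilon/2$. A population of optimal individuals has only optimal children, which completes the proof. ∎

### 7) Proof of Corollary 3.2

Take the single positions as blocks, so that $\delta=0$ and $d_{ij}=|i-j|$. In this case the derivation of (26) uses no upper bound or positive lower bound on the $\sigma_i$, and it gives $MQ_t(h_j)\ge P_t(h_j)$. Hence $P_t(h_j)$ is a bounded submartingale. With $p_m=0$ and positive fitness, the population becomes homogeneous with probability one [1, Theorem 3.2]. The limit of $P_t(h_j)$ is at most the indicator that allele 1 is fixed at position $j$. Taking expectations proves the claim. ∎

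## REFERENCES

[1] Y. Leung, Y. Gao, and Z.-B. Xu, "Degree of population diversity—A perspective on premature convergence in genetic algorithms and its Markov chain analysis," *IEEE Trans. Neural Networks*, vol. 8, 1997.

[2] J. H. Holland, *Adaptation in Natural and Artificial Systems*. Univ. Michigan Press, 1975.

[3] D. E. Goldberg, *Genetic Algorithms in Search, Optimization, and Machine Learning*. Addison-Wesley, 1989.

[4] C. Qian, "Theory of evolutionary computation: What, why, and where to," arXiv:2612.44453.

[5] J. J. Grefenstette, "Deception considered harmful," in *Foundations of Genetic Algorithms 2*, 1993.

[6] S. Forrest and M. Mitchell, "Relative building-block fitness and the building-block hypothesis," in *Foundations of Genetic Algorithms 2*, 1993.

[7] C. Stephens and H. Waelbroeck, "Schemata evolution and building blocks," *Evol. Comput.*, vol. 7, 1999.

[8] M. D. Vose, *The Simple Genetic Algorithm: Foundations and Theory*. MIT Press, 1999.

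[9] D. B. Weissman, "Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos," arXiv:2612.27555.

[10] G. Harik, E. Cantú-Paz, D. E. Goldberg, and B. L. Miller, "The gambler's ruin problem, genetic algorithms, and the sizing of populations," *Evol. Comput.*, vol. 7, 1999.

[11] R. A. Watson and T. Jansen, "A building-block royal road where crossover is provably essential," in *Proc. GECCO*, 2007.

[12] D. Sudholt, "How crossover speeds up building block assembly in genetic algorithms," *Evol. Comput.*, vol. 25, 2017.

[13] R. Cerf, "The quasispecies regime for the simple genetic algorithm with roulette-wheel selection," arXiv:1506.09081.

[14] D. Corus, D.-C. Dang, A. V. Eremeev, and P. K. Lehre, "Level-based analysis of genetic algorithms and other search processes," *IEEE Trans. Evol. Comput.*, vol. 22, pp. 707–719, 2018.

[15] D.-C. Dang, A. Eremeev, and P. K. Lehre, "Runtime analysis of fitness-proportionate selection on linear functions," arXiv:1908.08686.

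[16] P. S. Oliveto and C. Witt, "Improved time complexity analysis of the simple genetic algorithm," *Theoret. Comput. Sci.*, vol. 605, 2015.

[17] W. G. Hill and A. Robertson, "The effect of linkage on limits to artificial selection," *Genet. Res.*, vol. 8, 1966.

[18] N. H. Barton, "Linkage and the limits to natural selection," *Genetics*, vol. 140, 1995.

[19] E. Santiago and A. Caballero, "Effective size and polymorphism of linked neutral loci in populations under directional selection," *Genetics*, vol. 149, 1998.

[20] D. B. Weissman and O. Hallatschek, "The rate of adaptation in large sexual populations with linear chromosomes," *Genetics*, vol. 196, 2014.

[21] E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani, "Algorithms, games, and evolution," *Proc. Nat. Acad. Sci. USA*, vol. 111, 2014.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
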